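# How Much of the Predictive Information Can Be Kept? Sharp Laws for Compressing the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive information $I_{\rm pred}(N)$ is the number of bits that $N$ observations carry about the future. Nemenman (2000) asked whether these bits can be separated from the rest of the data. We answer this question with sharp constants.

Suppose that the samples are independent given unknown parameters drawn from a prior, and that $I_{\rm pred}(N)$ is finite and grows with an exponent $0\le\nu<1$, where $\nu=0$ includes logarithmic growth. With no further assumption on the model or the prior, the data can be compressed to about $I_{\rm pred}(N)$ bits that asymptotically keep *at least the fraction $1-\nu$* of the predictive information. For $\nu>0$ the same bits predict the next sample with *at most $2-\nu+o(1)$ times* the Bayes excess logarithmic loss. For every $0<\nu<1$ both constants are optimal: there is a source with finite entropy per sample for which no summary of $o(N/\log^2N)$ bits does better.

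For stationary series whose correlations at fixed parameters contribute negligibly to $I_{\rm pred}$, the optimal fraction is $2^{1-\nu}-1$. If parameters contribute $(K/2)\log N$ and correlations $(K^*/2)\log N$, it is $K/(K+K^*)$. For general stationary series it is zero. Each constant is a worst case over its class, and the encoder sees all $N$ samples at once.

## 1. Introduction: can the predictive bits be isolated?

An observer who records a stationary signal collects information in proportion to the length of the record. Only a vanishing part of it bears on the future. Nemenman (2000) and Bialek, Nemenman, and Tishby (2001) proposed this part, the predictive information, as the measure of the complexity of a source. They found that it grows as $(K/2)\log N$ when $K$ parameters are being learned, and as a power $N^\nu$ in nonparametric problems.

They then asked whether the predictive bits can be pulled out of the record and stored alone (Nemenman 2000, Section 2.6). If they can, $I_{\rm pred}$ is the size of what a learner has to remember. The hypothesis that nervous systems keep such a representation has since become a design principle and a subject of experiments (Bialek et al. 2006; Palmer et al. 2015).

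Mutual information, however, need not reside in any short description (Gács and Körner 1973). For a regular finite dimensional model one can store a rounded parameter estimate, and for a Gaussian model one can store the leading modes. A general learning problem offers neither, and it is not clear that anything can be kept.

Our central result is that *the growth law of the predictive information guarantees that a definite fraction of it can be kept*. Let $\rho$ be the fraction that survives the best compression of the past to $O(I_{\rm pred})$ bits; the precise definition is Eq. (2). We determine the smallest possible $\rho$ in four classes, with $0\le\nu<1$ throughout.

| Source | Growth of $I_{\rm pred}$ | Smallest $\rho$ |
|---|---|---|
| Independent samples given the parameters | exponent $\nu$ | $1-\nu$ |
| Stationary given the parameters, with a negligible contribution from correlations | exponent $\nu$ | $2^{1-\nu}-1$ |
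| Stationary given the parameters | $\frac K2\log N$ from parameters, $\frac{K^*}2\log N$ from correlations | $K/(K+K^*)$ |
| Any stationary series | exponent $\nu$ | $0$ |

Thus the logarithmic and power–law classes differ in kind. In the first, *almost all that is learned can always be stored compactly*. In the second, a finite fraction may be available only to an observer who keeps nearly the whole record. Predictability that comes from parameters also differs from predictability that comes from correlations, although $I_{\rm pred}$ simply adds the two.

We begin with an example that explains the constants. We then treat independent samples, correlated samples, and the best summary of an individual source. Section 7 compares the results with earlier work.

## 2. Words that have been heard once

Consider a child learning words. Each word has one meaning, a long binary string. Whenever the word is spoken, the scene offers a list of candidate meanings, one true and the others random. The list is long, but much shorter than the set of all possible meanings.

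One hearing narrows the possibilities to a single list, so it supplies almost all of the Shannon information about the meaning. Yet the child cannot store this information briefly, since any entry could be the right one. After a second hearing the two lists intersect in the true meaning, which is cheap to store.

We therefore expect compression to lose the information in the words heard exactly once. With Zipf's law for word frequencies, the total information grows as $N^\nu$, and these words hold the fraction $\nu$ of it. This leaves $1-\nu$.

The information in the words heard once can also be described without mentioning words. It is approximately $N$ times the information lost by deleting one sample. That description makes sense for any learning problem, and we shall see that no problem with independent samples loses more. The example itself is made rigorous in Section 4.2.

## 3. Summaries and their size

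Logarithms are to base 2, and all variables take values in standard Borel spaces. For a stationary series $(x_t)$, write $X=(x_1,\dots,x_N)$ for the past and $F=(x_{N+1},x_{N+2},\dots)$ for the future. We assume throughout that
$$I_{\rm pred}(N)=I(X;F)$$
is finite, and we often abbreviate it to $I_N$. We say that it has *exponent* $\nu$ if $I_{\lfloor tN\rfloor}/I_N\to t^\nu$ for every $t>0$.

A *summary* $U$ is a possibly randomized function of $X$, with randomness independent of the source. Its *size* is $I(U;X)$. The best that summaries can do is given by the bottleneck curve (Tishby et al. 1999),
$$\mathcal B_N(R)=\sup\{I(U;F):\ I(U;X)\le R\}. \tag{1}$$
The *separable fraction* of the predictive information is
$$\rho=\lim_{C\to\infty}\ \liminf_{N\to\infty}\ \frac{\mathcal B_N(CI_N)}{I_N}. \tag{2}$$
All the guarantees in the table will hold already with $C=1$.

A summary with entropy $R$ has size at most $R$. The converse holds up to a logarithm, so size may be read as a number of stored bits.

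**Lemma 1.** *For every summary $U$ of size $R<\infty$ there is a discrete summary $U'$ with*
$$H(U')\le R+\log(R+1)+6$$
*that carries at least as much information as $U$ about $F$, and also about $x_{N+1}$.*

*Proof.* By the strong functional representation lemma (Li and El Gamal 2018), we can write $U=g(X,S)$ with a seed $S$ independent of the source and $H(U|S)\le R+\log(R+1)+4$. For $Y=F$ and $Y=x_{N+1}$,
$$I(U;Y|S)=I(U,S;Y)\ge I(U;Y).$$
These two conditional informations and $H(U|S)$ are averages over $S$. By Carathéodory's theorem, the same three averages are obtained from a seed taking four values. Use that seed and put $U'=(S,g(X,S))$. ∎

All our counterexamples use one building block. Let a *meaning* $\xi$ be uniform on $\{0,1\}^h$. A *list of length $L$* for $\xi$ is a sequence $\ell$ of $L$ strings, with $\xi$ at a uniformly random position and independent uniform strings elsewhere. Clearly
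$$H(\xi|\ell)\le\log L,\qquad h-\log L\le I(\xi;\ell)\le h. \tag{3}$$

**Lemma 2.** *Suppose that, given a variable $W$ of the source, the past consists of two parts. The first is a collection of independent lists, each of length at least $L$, for independent meanings $\xi=(\xi_1,\dots,\xi_r)$. The second is independent of these lists, meanings and positions. Then every summary satisfies*
$$I(U;\xi|W)\le I(U;X)/L.$$
*The number and dimensions of the lists may depend on $W$.*

*Proof.* Fix the value of $W$. Enumerate all entries of all lists as $e_1,e_2,\dots$, and let $J$ be the set of true positions. Whatever $J$ is, the entries are independent and uniform. Hence $J$ is independent of $(X,U)$, and $I(U;\xi)\le I(U;e_J|J)$.

For a fixed set $S$, independence of the entries gives
$$I(U;e_S)\le\sum_{s\in S}I(U;e_s|e_1,\dots,e_{s-1}).$$
Each $s$ belongs to $J$ with probability at most $1/L$, so $I(U;\xi)\le I(U;e_1,e_2,\dots)/L$. Now average over $W$ and use $I(U;X|W)\le I(U;X,W)=I(U;X)$. ∎

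## 4. Independent samples

Let parameters $\alpha$ be drawn from a prior, and let the $x_t$ then be drawn independently from $Q(x|\alpha)$. We identify $\alpha$ with the distribution it labels. The future determines this distribution, so for every summary $I(U;F)=I(U;\alpha)$. In particular $I_N=I(X;\alpha)$.

The learning curve is
$$\Lambda(n)=I_{n+1}-I_n=I(\alpha;x_{n+1}|x_1,\dots,x_n).$$
It is the excess logarithmic loss of the Bayes predictor. It does not increase with $n$, since it equals $\Lambda(0)-I(x_1,\dots,x_n;x_{n+1})$. The best predictor that sees only a summary $U$ has excess loss
$$\Lambda[U]=I(\alpha;x_{N+1}|U)=\Lambda(0)-I(U;x_{N+1}).$$

Suppose $I_N$ has exponent $\nu$. Since $I_N$ is concave, $\Lambda(N)$ lies between the slopes of the chords from $N$ to $\lfloor tN\rfloor$ for $t<1$ and for $t>1$. Letting $N\to\infty$ and then $t\to1$ gives
$$N\Lambda(N)/I_N\to\nu. \tag{4}$$

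### 4.1 One draw from the posterior

Our summary is a single draw $\hat\alpha$ from the posterior distribution of $\alpha$ given $X$. The pairs $(\hat\alpha,X)$ and $(\alpha,X)$ have the same law, so its size is exactly $I_N$. The question is how many of these bits concern the source and how many concern accidents of the sample.

**Theorem 1.** *Let $Y$ be any variable that is independent of $X$ given $\alpha$, and let $f(n)=I(x_1,\dots,x_n;Y)$. For every $0\le n<N$,*
$$I(\hat\alpha;Y)\ \ge\ f(N)-\frac{N}{N-n}\,[f(N)-f(n)]. \tag{5}$$
*In particular,*
$$I(\hat\alpha;F)\ \ge\ I_N-N\Lambda(N-1), \tag{6}$$
$$\Lambda[\hat\alpha]\ \le\ \Lambda(N)+\frac{N}{N-n}\,[\Lambda(n)-\Lambda(N)]. \tag{7}$$

*Proof.* Generate $\hat Y$ from $\hat\alpha$ by the same channel that generates $Y$ from $\alpha$. Given $X$, the pairs $(\alpha,Y)$ and $(\hat\alpha,\hat Y)$ are independent and identically distributed. Therefore
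$$V:=I(\hat\alpha;Y)=I(\alpha;\hat Y),\qquad I(x_1,\dots,x_n;\hat Y)=f(n). \tag{8}$$

Put $g(n)=I(x_1,\dots,x_n;\hat Y|\alpha)$. By the chain rule,
$$V+g(n)=I(\alpha,x_1,\dots,x_n;\hat Y)\ge f(n). \tag{9}$$
Equality holds at $n=N$, because $\hat Y$ is generated from $X$. In particular all terms are finite.

The samples are independent given $\alpha$, so
$$g(n+1)-g(n)=I(x_{n+1};\hat Y,x_1,\dots,x_n|\alpha).$$
The joint law is invariant under permutations of the $N$ samples. Hence this increment does not decrease with $n$. Thus $g$ is convex with $g(0)=0$, and $g(n)\le (n/N)g(N)$. Together with Eq. (9), this gives
$$f(n)-V\le\frac nN\,[f(N)-V],$$
which rearranges to Eq. (5).

For Eq. (6), take $Y=\alpha$ and $n=N-1$. For Eq. (7), take $Y=x_{N+1}$, so that $f(n)=\Lambda(0)-\Lambda(n)$. ∎

The same summary serves every target $Y$. With $n=N-1$, it loses at most $N$ times what the deletion of one sample loses, as Section 2 suggested.

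**Corollary 1.** *Suppose $I_N$ has exponent $\nu\in[0,1)$. There are discrete summaries $U$, of entropy at most $I_N+\log(I_N+1)+6$, with*
$$I(U;F)\ge(1-\nu-o(1))\,I_N .$$
*If $\nu>0$, they also satisfy*
$$\Lambda[U]\le(2-\nu+o(1))\,\Lambda(N).$$
*The second conclusion holds for $\nu=0$ as well, provided $\Lambda(\lfloor tN\rfloor)/\Lambda(N)\to1/t$ for all $t>0$.*

*Proof.* Apply Lemma 1 to $\hat\alpha$. The first bound follows from Eqs. (4) and (6).

For the second, $\Lambda(\lfloor tN\rfloor)/\Lambda(N)\to t^{\nu-1}$, by Eq. (4) or by hypothesis. Eq. (7) with $n=\lfloor tN\rfloor$ then gives
$$\limsup_N\frac{\Lambda[U]}{\Lambda(N)}\le1+\frac{t^{\nu-1}-1}{1-t}.$$
Let $t\uparrow1$. ∎

### 4.2 Can one do better?

One might hope to recover the missing fraction $\nu$ with a larger summary. In general this fails even for summaries within a logarithmic factor of the size of the raw data.

**Theorem 2.** *For every $0<\nu<1$ there is a learning problem with independent samples, a countable alphabet, $H(x_1)<\infty$, and $I_N\sim AN^\nu$ for some $A>0$, with the following property. All summaries of size $o(N/\log^2N)$ satisfy*
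$$I(U;F)\le(1-\nu+o(1))\,I_N,\qquad \Lambda[U]\ge(2-\nu-o(1))\,\Lambda(N).$$

*Proof.* **The source.** Word $w=1,2,\dots$ has a meaning $\xi_w$ uniform on $\{0,1\}^w$. The meanings are independent, and $\alpha=(\xi_w)$. Put
$$p_w=\frac{w^{-2/\nu}}{Z},\qquad L_w=\left\lceil\frac{w^{2/\nu-2}}{\log^2(w+1)}\right\rceil,$$
where $Z$ normalizes $p$. A sample is a word $w$ drawn from $p$, together with a fresh list of length $L_w$ for $\xi_w$. Its entropy is at most $H(p)+\sum_w p_wwL_w<\infty$. Note that $\log L_w=o(w)$.

**Three sums.** Let $n_w$ count the occurrences of $w$ in the past, and put $A=\Gamma(1-\nu)/(2Z^\nu)$. We claim that
$$\sum_w w\,P(n_w\ge1)\sim AN^\nu,\qquad \sum_w w\,P(n_w=1)\sim\nu AN^\nu, \tag{10}$$
$$\sum_w w\,Np_w\,P(n_w\le1)\sim(2-\nu)\,\nu AN^\nu. \tag{11}$$

On the scale $w\asymp N^{\nu/2}$, the count $n_w$ becomes Poisson with mean $t=Np_w$. Moreover $Np_wP(n_w\le1)\le3$, because $(N+1)p\,P({\rm Bin}(N,p)=j)=(j+1)P({\rm Bin}(N+1,p)=j+1)$. So every summand is at most $3w\min(1,Np_w)$. This bound is integrable after rescaling, since $2/\nu>2$.

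By dominated convergence the three sums are asymptotic to
$$\frac\nu2\Big(\frac NZ\Big)^\nu\int_0^\infty\varphi(t)\,t^{-\nu-1}dt,$$
with $\varphi(t)=1-e^{-t}$, $te^{-t}$ and $t(1+t)e^{-t}$ respectively. The integrals equal $\Gamma(1-\nu)$ times $1/\nu$, $1$ and $2-\nu$. This proves the claim.

Let $W$ be the sequence of words in the past. It is independent of $\alpha$. Given $W$, Eq. (3) shows that each word that has appeared contributes between $w-\log L_w$ and $w$ bits about $\alpha$. Hence $I_N\sim AN^\nu$, and $N\Lambda(N)\sim\nu AN^\nu$ by Eq. (4).

**Words heard once.** Fix $\eta>0$ and put $w_0=\eta N^{\nu/2}$. Let $\mathcal S$ be the set of words with $w>w_0$ and $n_w=1$. Their lists have length at least $c_\eta N^{1-\nu}/\log^2N$. For a summary of size $o(N/\log^2N)$, Lemma 2 therefore gives
$$I(U;\xi_{\mathcal S}|W)=o(N^\nu). \tag{12}$$

The meanings of unseen words are independent of the past and of the other meanings. Bounding the remaining meanings by their entropy,
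$$I(U;\alpha)\le I(U;\alpha|W)\le o(N^\nu)+\sum_w w\,P(n_w\ge2)+\sum_{w\le w_0}w .$$
By Eq. (10) this is at most $[(1-\nu)A+\eta^2+o(1)]N^\nu$. Letting $\eta\to0$ proves the first assertion.

**Prediction.** Let $\ell'_w$ be a fresh list for $\xi_w$. By Eq. (3),
$$\Lambda[U]\ge\sum_{w>w_0}p_w\,I(\xi_w;\ell_w'|U)\ge\sum_{w>w_0}p_w\,[H(\xi_w|U,W)-\log L_w].$$

Given the value of $W$, the conditional entropy of $\xi_w$ is $w$ for an unseen word. For $w\in\mathcal S$ it is $w$ minus the information that $U$ carries about $\xi_w$. The meanings are independent, so these deficits have expected sum at most the left side of Eq. (12).

For $w>w_0$ we have $Np_w=O_\eta(1)$. We also have $N\sum_{w>w_0}p_w\log L_w=o(N^\nu)$. It follows that
$$N\Lambda[U]\ge\sum_{w>w_0}w\,Np_wP(n_w\le1)-o(N^\nu).$$
By Eq. (11) the right side is at least $[(2-\nu)\nu A-3\eta^2-o(1)]N^\nu$. Letting $\eta\to0$ finishes the proof. ∎

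If infinite entropy per sample is allowed, one can take $L_w=2^{\lceil\sqrt w\rceil}$. The same proof then covers summaries of size up to $2^{N^{\nu/5}}$.

### 4.3 Predictive information as the size of a model

Corollary 1 says that about $I_N$ bits suffice to predict within a constant factor of the optimum. The next theorem shows that this many bits are needed, up to a constant factor. It also shows that much smaller summaries can be made almost entirely predictive.

**Theorem 3.** *Suppose the samples are independent given $\alpha$, and $I_N$ has exponent $\nu\in[0,1)$.*

*(a) If $\Lambda[U]\le c\,\Lambda(N)$ for a fixed $c\ge1$, then*
$$I(U;X)\ge\big[(1-\nu)\,c^{-\nu/(1-\nu)}-o(1)\big]I_N .$$

*(b) Let $0<r\le1$. If $\nu=0$, then $\mathcal B_N(rI_N)\sim rI_N$. If $\nu>0$, then*
$$\liminf_N\ \mathcal B_N(rI_N)/I_N\ \ge\ r-4\nu\, r^{1/\nu}.$$

*Proof.* Let $Y$ consist of $M=\lfloor tN\rfloor$ future samples.

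(a) These samples are independent given $(\alpha,U)$. Hence
$$I_M=I(\alpha;Y)\le I(\alpha;U)+I(\alpha;Y|U)\le I(U;X)+M\Lambda[U].$$
By Eq. (4), $I(U;X)\ge(t^\nu-c\nu t-o(1))I_N$. Take $t=c^{-1/(1-\nu)}$.

(b) For $\nu=0$, report $\hat\alpha$ with probability $r$ and a blank otherwise. This multiplies both its size and its information about $F$ by $r$. The claim follows from Eqs. (4) and (6), together with $\mathcal B_N(R)\le R$.

For $\nu>0$, use as the summary the simulated samples $\hat Y$ from the proof of Theorem 1. Here $I_M-M\Lambda(n)\le f(n)\le I_M$. So $\hat Y$ has size $f(N)\le I_M$, which is below $rI_N$ for large $N$ if $t<r^{1/\nu}$. With $n=\lfloor N/2\rfloor$, Eqs. (5) and (8) give
$$I(\hat Y;\alpha)\ge2f(n)-f(N)\ge I_M-2M\Lambda(n)\ge(t^\nu-4\nu t-o(1))I_N .$$
Let $t\uparrow r^{1/\nu}$. ∎

## 5. Correlated samples

Now let the series be stationary given $\alpha$, and let $\alpha$ be determined by the future. For example, $\alpha$ may label the ergodic component. By the chain rule, the predictive information is the sum of a part due to the parameters and a part due to correlations:
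$$I_{\rm pred}(N)=I_{\rm par}(N)+I_{\rm cor}(N),$$
$$I_{\rm par}(N)=I(X;\alpha),\qquad I_{\rm cor}(N)=I(X;F|\alpha).$$
Nemenman (2000, Section 2.4.3) considers two cases: bounded $I_{\rm cor}$, and $I_{\rm cor}\sim(K^*/2)\log N$. One inequality covers both.

### 5.1 What can always be kept

The samples can no longer be permuted. Instead we choose two blocks of the past that are nearly independent once the future is known.

**Theorem 4.** *Let $2\le k\le N$ and $n=\lfloor N/k\rfloor$. There is a summary of size at most $I_{\rm pred}(N)$ with*
$$I(U;F)\ \ge\ 2I_{\rm par}(n)-I_{\rm par}(N)-\frac{I_{\rm cor}(n)}{k-1}. \tag{13}$$

*Proof.* Cut the series into consecutive blocks $D_0,D_1,\dots$ of length $n$. The chain rule gives
$$I_{\rm cor}(n)=I(D_0;D_1,D_2,\dots|\alpha)\ge\sum_{i=1}^{k-1}I(D_0;D_i|D_{i+1},D_{i+2},\dots,\alpha).$$
Choose $i$ for which the term is smallest, and shift time so that $D_i$ ends at $N$. Then $D=D_0$ and $D'=D_i$ are both parts of $X$, and
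$$I(D;D'|F)\le I_{\rm cor}(n)/(k-1).$$

Let $U=\hat F$ be drawn from the conditional law of $F$ given $(D,D')$. Its size is $I(D,D';F)\le I_{\rm pred}(N)$. Let $\hat\alpha$ be the parameter determined by $\hat F$. By symmetry,
$$V:=I(\hat F;\alpha)=I(F;\hat\alpha).$$

As in Eq. (9), each of $I(D;\hat\alpha|F)$ and $I(D';\hat\alpha|F)$ is at least $I_{\rm par}(n)-V$. On the other hand,
$$I(D,D';\hat\alpha|F)=I(D,D';\alpha)-V\le I_{\rm par}(N)-V .$$
These quantities are related by the chain rule:
$$\begin{aligned}I(D,D';\hat\alpha|F)&=I(D;\hat\alpha|F)+I(D';\hat\alpha,D|F)-I(D;D'|F)\\&\ge I(D;\hat\alpha|F)+I(D';\hat\alpha|F)-I(D;D'|F).\end{aligned}$$
Combining the bounds shows that $V$ is at least the right side of Eq. (13). Finally, $I(U;F)\ge V$. ∎

**Corollary 2.**

*(a) If $I_{\rm pred}$ has exponent $\nu\in[0,1)$ and $I_{\rm cor}=o(I_{\rm pred})$, then $\rho\ge2^{1-\nu}-1$.*

*(b) If $I_{\rm par}(N)\sim(K/2)\log N$ and $I_{\rm cor}(N)\sim(K^*/2)\log N$, then $\rho\ge K/(K+K^*)$.*

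*Proof.* For (a), take $k=2$. For (b), a fixed $k$ gives the fraction $[K-K^*/(k-1)]/(K+K^*)$, and we let $k\to\infty$. ∎

### 5.2 What can be lost

For $0<\nu<1$ the constant $2^{1-\nu}-1$ is smaller than $1-\nu$. The difference is real, because a correlated source can space its repetitions so that more meanings have been heard only once.

**Theorem 5.** *There are stationary sources, on countable alphabets and with $H(x_1)<\infty$, of each of the following kinds.*

*(a) For $0<\nu<1$: a source with $I_{\rm pred}(N)\sim AN^\nu$ and bounded $I_{\rm cor}$. Its summaries of size $o(N/\log^2N)$ keep at most the fraction $2^{1-\nu}-1+o(1)$.*

*(b) For $0<\nu<1$: a mixing source with $I_{\rm pred}(N)\sim AN^\nu$. Its summaries of size $o(N/\log^2N)$ keep a vanishing fraction. For every $K^*>0$ there is also a mixing source with $I_{\rm pred}(N)\sim(K^*/2)\log N$ whose summaries of size $N^{o(1)}$ keep a vanishing fraction.*

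*(c) For every integer $K\ge1$ and every $K^*>0$: a source as in Corollary 2(b). Its summaries of size $N^{o(1)}$ keep at most the fraction $K/(K+K^*)+o(1)$.*

*Proof.* For $0\le\nu<1$ and $T=1,2,\dots$, put
$$q_T=\frac{T^{\nu-3}}{Z},\qquad L_T=\left\lceil\frac{T^{1-\nu}}{\log^2(T+1)}\right\rceil,\qquad \Phi(N)=\sum_Tq_T\,T\min(N,T),$$
where $Z$ normalizes $q$. Then $\sum_Tq_TTL_T<\infty$ and $\log L_T=o(T)$. Comparison with an integral gives
$$\Phi(N)\sim\frac{N^\nu}{Z\nu(1-\nu)}\quad(\nu>0),\qquad \Phi(N)\sim\frac{\ln N}{Z}\quad(\nu=0).$$
We write $R$ for the size of the summary.

**(a) A repeated text.** Draw a period $T$ from $q$, and a text $\xi=(\xi_j)$ of $T$ independent meanings of $T$ bits each, indexed modulo $T$. The parameter is $\alpha=(T,\xi)$. Draw also a uniform phase $\phi$ modulo $T$. The symbol $x_t$ consists of $T$, the position $t+\phi \bmod T$, and a fresh list of length $L_T$ for $\xi_{t+\phi}$.

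This series is stationary given $\alpha$, its future determines $\alpha$, and $H(x_1)<\infty$. Given $\alpha$, past and future share only the phase, so $I_{\rm cor}=\sum_Tq_T\log T<\infty$. The past visits $\min(N,T)$ positions, so Eq. (3) gives $I_{\rm par}(N)\sim\Phi(N)$.

The number of positions visited at least twice is $\min(N,2T)-\min(N,T)$. Positions visited exactly once exist only if $T>N/2$. Apply Lemma 2 to these positions with $W=(T,\phi)$, and bound the other visited meanings by their entropy. Since $F$ is independent of $X$ given $(\alpha,\phi)$,
$$I(U;F)\le H(T,\phi)+I(U;\xi|T,\phi)\le O(1)+\frac{R}{\min_{T>N/2}L_T}+2\Phi(N/2)-\Phi(N).$$
For $R=o(N/\log^2N)$ this is $(2^{1-\nu}-1+o(1))\Phi(N)$.

**(b) Riddles and answers.** Fix $c>0$. Independently at each time $s$, draw a delay $T_s$ from $q$, a meaning $\xi_s$ of $\lceil cT_s\rceil$ bits, and a list $\ell_s$ of length $L_{T_s}$ for it. The list is shown at time $s$, and the meaning is disclosed at time $s+T_s$:
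$$x_t=\big(T_t,\ \ell_t,\ \{(T_s,\xi_s):s+T_s=t\}\big).$$
This is a stationary function of an independent sequence, so it is mixing. Write $h_2$ for the binary entropy. The disclosed set is almost surely finite and has entropy at most $\sum_T[h_2(q_T)+q_T\lceil cT\rceil]$. Hence $H(x_1)<\infty$.

Let $W=\{(s,T_s):s\le N<s+T_s\}$ record the open riddles, and let $\xi_W$ be their answers. We have
$$H(W)\le\sum_TT\,h_2(q_T)<\infty .$$
The future determines $(W,\xi_W)$, and it otherwise involves only variables drawn after time $N$. Therefore, for every summary, including $U=X$,
$$I(U;\xi_W|W)\le I(U;F)\le I(U;\xi_W|W)+H(W).$$

Given $W$, an open answer enters $X$ only through its own list, and only if $s\ge1$. The expected number of such riddles with delay $T$ is $q_T\min(N,T)$. By Eq. (3), $I_{\rm pred}(N)\sim c\,\Phi(N)$.

Now apply Lemma 2 to the open riddles with $s\ge1$ and delay above $T_0$, and bound the answers with shorter delays by their entropy:
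$$I(U;F)\le O(1)+\frac{R}{\min_{T>T_0}L_T}+(c+1)\Phi(T_0).$$
For $\nu>0$ take $T_0=\eta N$, and for $\nu=0$ take $T_0=N^\eta$. With the stated sizes, the second term is $o(\Phi(N))$. Letting $N\to\infty$ and then $\eta\to0$ shows that the fraction kept vanishes. When $\nu=0$, the choice of $c$ gives any desired $K^*$.

**(c) Both together.** Run two independent series side by side. The first consists of tosses of $K$ coins with independent uniformly distributed biases $\alpha$. Its predictive information is asymptotic to $(K/2)\log N$. The second is the logarithmic source of (b). Using subscripts for the two series,
$$I(U;F_1,F_2)=I(U;F_1)+I(U,F_1;F_2).$$

The first term is at most $(K/2+o(1))\log N$. The pair $(U,F_1)$ is a summary of $X_2$, of size $I(U;X_2|F_1)\le R$. So the second term is $o(\log N)$ by (b). ∎

Corollaries 1 and 2 and Theorems 2 and 5 establish the table in Section 1. In its first two rows the case $\nu=0$ needs no example, since $\rho\le1$ always.

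## 6. Which summary is best for a given source?

The constants above are worst cases, and a particular source may allow more. Drawing from the conditional distribution still captures all that can be kept, provided we draw several times.

**Theorem 6.** *For any stationary series, let $\hat F_1,\dots,\hat F_k$ be independent draws from the law of $F$ given $X$. Together they have size at most $kI_N$, and every summary $U$ satisfies*
$$I(\hat F_1,\dots,\hat F_k;F)\ \ge\ I(U;F)-\frac{I(U;X)}{k+1}.$$
*Consequently*
$$\rho=\lim_{k\to\infty}\ \liminf_{N\to\infty}\ \frac{I(\hat F_1,\dots,\hat F_k;F)}{I_N}.$$

*Proof.* The size bound holds because the draws are independent given $X$.

Generate $U$ independently of the draws, given $X$. The true future is exchangeable with the draws, so
$$\sum_{i=0}^kI(U;F|\hat F_1,\dots,\hat F_i)=I(U;\hat F_1,\dots,\hat F_{k+1})\le I(U;X).$$
Some term on the left is at most $I(U;X)/(k+1)$. For that $i$, use
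$$I(U;F)\le I(\hat F_1,\dots,\hat F_i;F)+I(U;F|\hat F_1,\dots,\hat F_i).$$
This proves the inequality. It follows that
$$\mathcal B_N(CI_N)-\frac{CI_N}{k+1}\le I(\hat F_1,\dots,\hat F_k;F)\le\mathcal B_N(kI_N),$$
which gives the formula for $\rho$. ∎

For independent samples, the simulated futures can be replaced by $k$ draws of the parameters. For any $\varepsilon>0$, an ensemble of about $C/\varepsilon$ posterior draws thus comes within $\varepsilon I_N$ of every summary of size $CI_N$.

## 7. Relation to earlier work

**Compression in particular models.** For regular $K$-parameter families, Hayashi and Tan (2018) showed that approximate sufficient statistics cost $(K/2)\log N$ bits to leading order. Their notion of sufficiency is stronger than ours and needs regularity. The bottleneck has been solved for Gaussian variables (Chechik et al. 2005) and analyzed for linear regression (Ngampruetikorn and Schwab 2022). Rate–distortion bounds on Bayesian learning curves were given by Hafez-Kolahi et al. (2021) and by Jeon and Van Roy (2022).

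Prediction from one posterior draw is the classical Gibbs algorithm. Its classification error is at most twice the Bayes error (see Haussler et al. 1994). We know of no earlier bound on the fraction of predictive information kept that holds for all learning problems, nor of the sharp constants found here.

**Obstructions.** The memory needed for exactly optimal prediction can exceed the predictive information (Crutchfield et al. 2009). Brown et al. (2021) and Feldman et al. (2025) proved that accurate learning of certain tasks forces the memorization of irrelevant data. Examples seen only once play a central part in that literature, as they do here. Theorem 1 gives a general bound in the other direction, since Eq. (6) can be written as $I(\hat\alpha;X|\alpha)\le N\Lambda(N-1)$.

Chen et al. (2025) showed that the state of a sequence model must grow at least as fast as the past–future information. By Theorem 5(b), a state of that order is not sufficient for general stationary series.

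**Sources of the methods.** Copying a variable conditionally on others is the device of Zhang and Yeung (1998). The two-block inequality inside the proof of Theorem 4 is a step in the proof of their information inequality. Its connection with extracting shared information was developed by Makarychev et al. (2002). The convexity used in Theorem 1 is a form of the inequality of Han (1978).

Choosing the smallest term of a chain rule, as in Theorems 4 and 6, is the conditioning argument of Montanari (2008) and of Raghavendra and Tan (2012). Lemma 2 is the standard random access bound (see Nayak 1999).

Our word source combines the Zipf-distributed facts of Dębowski (2011) with the ambiguous scenes of cross-situational learning (Siskind 1996). The counting of rare words goes back to Good (1953) and Karlin (1967).

## 8. Discussion

For learning from independent samples, the predictive information has the meaning that was hoped for. In the power–law class it is, within factors depending only on $\nu$ and the allowed loss ratio, the size of the smallest summary that predicts within $2-\nu+o(1)$ of the Bayes excess loss. When $\Lambda(N)$ is asymptotically proportional to $1/N$, the two sizes agree to leading order. No smoothness, boundedness or dimension condition is needed.

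The exponent $\nu$ also acquires a second meaning. It is the largest share of the predictive information that can consist of evidence which narrows the possibilities but has no brief description. For intrinsic correlations this share can be the whole. Two series with asymptotically equal $I_{\rm pred}$ can therefore make very different demands on memory.

These results have limits. All informations and losses are averages over the prior. The encoder sees the whole record, and we make no claim about its running time. A learner that must discard each sample after seeing it may need far more memory, as in parity learning (Raz 2016).

Two questions remain open. For $\nu>0$ we have bounded, but not determined, the worst bottleneck curve at sizes below $I_{\rm pred}$. We also have not found the sharp fraction when parameters and correlations contribute comparable power laws.

## Bibliography

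Bialek, W., Nemenman, I., & Tishby, N. (2001). Predictability, complexity, and learning, *Neural Comp.* **13**, 2409–2463.

Bialek, W., de Ruyter van Steveninck, R., & Tishby, N. (2006). Efficient representation as a design principle for neural coding and computation, in *Proc. IEEE ISIT*.

Brown, G., Bun, M., Feldman, V., Smith, A., & Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning?, in *Proc. STOC*.

Chechik, G., Globerson, A., Tishby, N., & Weiss, Y. (2005). Information bottleneck for Gaussian variables, *J. Mach. Learn. Res.* **6**, 165–188.

Chen, Z., et al. (2025). L²M: Mutual information scaling law for long-context language modeling, arXiv:2503.04725.

Crutchfield, J. P., Ellison, C. J., & Mahoney, J. R. (2009). Time's barbed arrow: irreversibility, crypticity, and stored information, *Phys. Rev. Lett.* **103**, 094101.

Dębowski, Ł. (2011). On the vocabulary of grammar-based codes and the logical consistency of texts, *IEEE Trans. Inf. Theory* **57**, 4589–4599.

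Feldman, V., Kornowski, G., & Lyu, X. (2025). Trade-offs in data memorization via strong data processing inequalities, in *Proc. COLT*.

Gács, P., & Körner, J. (1973). Common information is far less than mutual information, *Probl. Control Inf. Theory* **2**, 149–162.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters, *Biometrika* **40**, 237–264.

Hafez-Kolahi, H., Moniri, B., Kasaei, S., & Baghshah, M. S. (2021). Rate-distortion analysis of minimum excess risk in Bayesian learning, in *Proc. ICML*.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations, *Inform. and Control* **36**, 133–156.

Haussler, D., Kearns, M., & Schapire, R. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning* **14**, 83–113.

Hayashi, M., & Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics, *IEEE Trans. Inf. Theory* **64**, 875–888.

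Jeon, H. J., & Van Roy, B. (2022). An information-theoretic framework for deep learning, in *Proc. NeurIPS*.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes, *J. Math. Mech.* **17**, 373–401.

Li, C. T., & El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inf. Theory* **64**, 6967–6978.

Makarychev, K., Makarychev, Y., Romashchenko, A., & Vereshchagin, N. (2002). A new class of non-Shannon-type inequalities for entropies, *Commun. Inf. Syst.* **2**, 147–166.

Montanari, A. (2008). Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* **19**, 385–403.

Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes, in *Proc. FOCS*.

Nemenman, I. (2000). *Information Theory and Learning: A Physical Approach*, Ph.D. dissertation, Princeton University. Available at physics/0009032.

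Ngampruetikorn, V., & Schwab, D. J. (2022). Information bottleneck theory of high-dimensional regression: relevancy, efficiency and optimality, in *Proc. NeurIPS*.

Palmer, S. E., Marre, O., Berry, M. J., & Bialek, W. (2015). Predictive information in a sensory population, *Proc. Natl. Acad. Sci. USA* **112**, 6908–6913.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies, in *Proc. SODA*.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning, in *Proc. FOCS*.

Siskind, J. M. (1996). A computational study of cross-situational techniques for learning word-to-meaning mappings, *Cognition* **61**, 39–91.

Tishby, N., Pereira, F., & Bialek, W. (1999). The information bottleneck method, in *Proc. 37th Allerton Conference*, 368–377.

Zhang, Z., & Yeung, R. W. (1998). On characterization of entropy function via information inequalities, *IEEE Trans. Inf. Theory* **44**, 1440–1452.
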